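# EXP3 in Every State Is Inefficient for Discounted MDPs, Unless It Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Reyzin and Yu reduce learning in ergodic, fast mixing discounted MDPs to bandits by giving each state an independent learner that is fed Monte Carlo returns. For EXP3 they state a regret bound of $\tilde O(\mathrm{poly}\cdot\sqrt T)$. We show that this bound does not hold, and that no tuning recovers any exponent below one. For every fixed discount factor we construct a two-action MDP, with all parameters polylogarithmic in $T$, on which EXP3 has regret $T^{1-o(1)}$. The lower bound extends to a general class of mean-based algorithms. We then show that one change to EXP3 removes the obstruction. If a $1/T$ fraction of its weight is spread uniformly after each update, the same reduction has regret $\tilde O(\mathrm{poly}\cdot\sqrt T)$ on every ergodic, fast mixing MDP.

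## 1 Introduction

A simple way to learn in a Markov decision process (MDP) is to let a separate bandit algorithm choose the action in each state. This works when all states are updated on a common schedule (Even-Dar et al., 2009; Wei et al., 2020). Kash, Reyzin and Yu (2024), hereafter KRY, proposed a fully decentralized version, in which a learner is updated only when the trajectory visits its state and sees only the discounted return that follows. Under ergodicity and fast mixing, they state that any slowly changing adversarial bandit algorithm with $\tilde O(\sqrt T)$ regret yields MDP regret

$$\tilde O\Big(\mathrm{poly}\big(S,A,H,\tau,\tfrac1\beta,\tfrac1{1-\gamma}\big)\,(\sqrt T+c_TT)\Big),$$

where $c_T$ is the algorithm's rate of change. Their worked example is EXP3, which has $c_T=\tilde O(1/\sqrt T)$. They leave open how far the polynomial can be improved.

In this protocol, the learners themselves determine how often each state is updated. This raises a question: *can the learners, simply by improving, starve one another of the feedback needed to correct an early mistake? If so, which algorithms are immune?*

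We give two answers.

- **They can, and the resulting regret is nearly linear** (Theorem 7 and Corollary 9). There is a two-action MDP with $S,H,\tau,1/\beta\le\mathrm{polylog}(T)$ on which every tuning of EXP3 has expected regret $T^{1-O(1/\log\log T)}$ for fixed $\gamma$. For $\gamma=1-1/\ln T$, the regret is $T/\mathrm{polylog}(T)$. This refutes the main theorem of KRY and both of their bounds for EXP3.
- **EXP3 with fixed share is immune** (Theorem 13). Mixing a $1/T$ fraction of the uniform distribution into the weights gives expected regret $\tilde O(\mathrm{poly}\cdot\sqrt T)$ under the assumptions of KRY. The learners need no common clock, no estimates of visit frequencies, and no knowledge of $S$, $\tau$ or $\beta$.

## 2 Related Work

The closest work is KRY, whose protocol, assumptions and regret we adopt. Their own hard instance shows that the reduction fails when some states are exponentially hard to reach. In ours, every policy visits every state once per $\mathrm{polylog}(T)$ steps on average.

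Earlier regret bounds for per-state learners remove the effect of visit frequencies. Even-Dar et al. (2009) update every state in every round, Neu et al. (2010) divide by visit probabilities computed from known dynamics, and Wei et al. (2020) update all states once per epoch. Kash et al. (2020) analyze updates at uniformly random states and leave on-policy state selection open. Wheeler and Narendra (1986) give asymptotic guarantees for one learning automaton per state. Theorem 13 gives a $\sqrt T$ rate for uncorrected updates along a single trajectory.

Our construction borrows two ideas from the exponential lower bound for softmax policy gradient of Li et al. (2021): a chain in which each state delays the next, and duplicated states that slow down the first link. Their update is multiplied by the probability of the action, and this factor is what makes it slow. Importance weighting removes the factor in EXP3, so we need a different mechanism.

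Panageas et al. (2023) and Anagnostides et al. (2026) use the inertia of cumulative payoffs to prove exponential lower bounds for fictitious play and follow the regularized leader in potential games. Inertia alone cannot suffice in an MDP, since synchronous exponential weights converge quickly there (Agarwal et al., 2021). Our new ingredient is a second learner whose own no-regret guarantee forces it to cut off the first learner's feedback.

**Additional Related Works.** Oliviers and Vinnicombe (2026) study failures of Monte Carlo Exploring Starts under start distributions that depend on the current estimates. Our environment is a fixed MDP. Mean-based algorithms were introduced by Braverman et al. (2018). Fixed share is due to Herbster and Warmuth (1998), and its bandit version EXP3.S to Auer et al. (2002). Cai et al. (2024) identify forgetting as important for last-iterate convergence in zero-sum games.

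## 3 Preliminaries

### 3.1 Discounted MDPs and Regret

An MDP has $S$ states, $A$ actions, a kernel $P$, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ has value functions $V^\pi,Q^\pi$, state kernel $P^\pi$ and stationary distribution $\mu^\pi$. We fix a deterministic optimal policy $\pi^*$ and write $g(s,a)=V^*(s)-Q^*(s,a)\ge0$ for the *gap* of an action.

At step $t$ the state is $s_t$, the action is $a_t\sim\pi_t(\cdot|s_t)$ and the reward is $r_t$. The regret is $\mathrm{Regret}(T)=\sum_{t\le T}[V^*(s_t)-V^{\pi_t}(s_t)]$. Since $Q^{\pi_t}\le Q^*$,

$$\mathbb E\,\mathrm{Regret}(T)\ \ge\ \mathbb E\sum_{t\le T}g(s_t,a_t).\tag{1}$$

### 3.2 Assumptions

**Assumption 1.** $\mu^\pi(s)\ge\beta>0$ for all $\pi$ and $s$.

**Assumption 2.** For some $\tau\ge1$, we have $\|(d-d')P^\pi\|_1\le e^{-1/\tau}\|d-d'\|_1$ for all $\pi$ and all distributions $d,d'$.

### 3.3 The Reduction

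Let $H=\lceil\log_\gamma((1-\gamma)/\sqrt T)\rceil$. The learner that acted at step $t$ receives, at the end of step $t+H$, the feedback

$$Y_t=(1-\gamma)\sum_{i=0}^H\gamma^ir_{t+i}\in[0,1].$$

KRY deploy a bandit algorithm in two ways. As **Local**, one copy runs in each state. As **Base**, $H+1$ copies run in each state, and the residue of $t$ modulo $H+1$ selects the copy that acts.

### 3.4 Slowly Changing and Mean-Based Algorithms

Consider a two-armed bandit without delays. In round $j$ the learner draws an arm from $p_j$. Arm $a$ returns a value in $[0,1]$ with conditional mean $m_j(a)$, which may depend on everything before the draw. Write $m_{1:n}=\sum_{j\le n}m_j$.

**Definition 1 (Slowly Changing).** An algorithm is slowly changing with rate $c_T$ if $\|p_{j+1}-p_j\|_1\le c_T$ always holds.

**Definition 2 (Mean-Based).** Let $\alpha\in(0,\frac12]$, $W\ge\ln T$, $\zeta_0\ge0$, and $\mathrm{err}(n)=W^\alpha n^{1-\alpha}+\zeta_0n$. An algorithm is $(\alpha,W,\zeta_0)$-mean-based if $p_1$ is uniform and, in every such environment, the following holds with probability at least $1-1/T$. For all $n\le T$ and both arms $a$,

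$$m_{1:n}(a)-\sum_{j\le n}\langle p_j,m_j\rangle\le\mathrm{err}(n),\qquad m_{1:n}(a)-\langle p_{n+1},m_{1:n}\rangle\le\mathrm{err}(n).$$

The first inequality is a regret bound. The second says that the algorithm approximately follows the leader, and is a quantitative form of the condition of Braverman et al. (2018). The guarantees take effect after about $W$ rounds.

## 4 A Hard Instance

### 4.1 Construction

Fix constants $\alpha\in(0,\frac12]$ and $B\ge1$. Let $T$ be sufficiently large in terms of them, and let $\gamma\in[1/\ln T,\,1-1/\ln T]$. Set

$$\kappa=\lceil(\ln T)^{2/\alpha}\rceil,\quad K=\Big\lceil\frac{\ln T}{\ln\kappa}\Big\rceil,\quad L=2H+2,\quad\theta=1-\frac1L,\quad\lambda=\gamma\theta,$$

$$\delta=\frac1{20K},\quad b_k=\frac12+4k\delta,\quad\varepsilon=\frac\delta{20\kappa},\quad\omega=\frac1{8K},$$

$$\xi=\frac{\omega(1-\gamma)\gamma^2\delta\varepsilon^2}8,\quad M=\Big\lceil\frac{(\ln T)^B}{\delta\,\xi^{1/\alpha}}\Big\rceil,\quad\chi=\frac{\ln(1/\gamma)}{4\ln\ln T}\le\frac14.$$

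The numbers $H,\kappa,K,M,1/\varepsilon,1/\xi$ are all at most $\mathrm{polylog}(T)$. Since $\kappa\ge\ln^4T$, we have

$$\gamma^K\ge\gamma T^{-\chi},\qquad\gamma^{K+1}\ge16/\sqrt T,\qquad K+1\le H,\qquad\theta^{K+2}\ge\tfrac12,\tag{2}$$

where each inequality follows from the one before it.

The MDP $\mathcal M_{T,\gamma}$ starts at $z_L$. After each action, it *restarts* at $z_L$ with probability $1/L$. Otherwise it moves to the nominal successor in the table. Here $1\le k\le K$, and moving to $x_0$ means moving to a uniformly random leaf.

| State | Height | Action | Reward | Nominal successor |
|---|---|---|---|---|
| corridor $z_j$, $1\le j\le L$ | $j$ | either | $0$ | described below |
| router $u_k$ | $k+1$ | feed | $0$ | $x_k$ |
| | | skip | $\lambda^{k+1}\delta$ | $x'_k$ |
| switch $x_k$ | $k$ | stop | $\lambda^kb_k$ | $z_L$ |
| | | go | $0$ | $x_{k-1}$ |
| bypass $x'_k$ | $k$ | either | $0$ | $x_{k-1}$ |
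| each of $M$ leaves | $0$ | good | $1$ | $z_L$ |
| | | bad | $0$ | $z_L$ |

The nominal walk descends the corridor one state at a time, and moves from $z_1$ to $z_L$. Call $z_{K+2}$ the *gate*. At or below the gate, the walk may instead exit to a router, switch or bypass whose height is one less than its own.

We choose the exit probabilities as follows. Starting at the gate, and before its next visit to $z_L$, the actual walk exits to each router with probability exactly $\omega$, and to each switch and each bypass with probability exactly $\omega\varepsilon$. To achieve this, divide the target probability of a state of height $j$ by $\theta^{K+2-j}$. By (2), the resulting numbers sum to at most $2K\omega(1+2\varepsilon)\le\frac12$. They can therefore be realized as the exit distribution of the nominal walk.

The idea is that *go* looks worse than *stop* until the level below has learned. During that period the router feeds the switch, which collects a great deal of evidence for stopping. When the level below improves, the router turns to the bypass. The switch must then undo its evidence using only rare visits.

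### 4.2 Episodes

An *episode* runs from a visit to the gate until just before the next visit to $z_L$. Under Base, the *class* of an episode is its starting time modulo $H+1$. Under Local there is a single class. Corridor learners have no effect, and we ignore them.

**Lemma 3.** The following hold for $\mathcal M_{T,\gamma}$.

1. The first episode starts at expected time at most $4L$. The expected time between consecutive starts is also at most $4L$.
2. Assumptions 1 and 2 hold with $\beta=\omega\varepsilon/(8ML)$ and $\tau=L$, and $S=L+3K+M$.
3. A learner acts at most once per episode. Its feedback is $1-\gamma$ times the discounted reward from its action to the end of the episode, and arrives before the next episode. Different classes use disjoint sets of learners.

The proof is in Appendix A.

## 5 Regret Analysis

The proof of Theorem 7 has three steps. We (1) express the bandit guarantees in terms of episodes, (2) show that a level sends little traffic downward while the level below looks bad, and (3) show that each level multiplies the learning time by $\kappa$.

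Throughout, the algorithm is $(\alpha,W,\zeta_0)$-mean-based and slowly changing, with

$$c_TW\le(\ln T)^B,\qquad\zeta_0\le\xi\gamma^K.\tag{3}$$

We consider only episodes that start by time $T/2$. All their feedback arrives by time $T$.

### 5.1 Global to Local

Fix a class and number its episodes $i=1,2,\dots$. The following quantities are determined at the start of episode $i$, and we usually omit that index. Let $f_k$ be the probability of *feed* at $u_k$, and $q_k$ the probability of *go* at $x_k$. Let $v_0$ be the average probability of *good* over the leaves. Define

$$d_k=v_{k-1}-b_k,\qquad v_k=b_k+q_kd_k\in[0,1].$$

At $x_k$, the expected discounted reward until the end of the episode is $\lambda^kb_k$ for *stop* and $\lambda^kv_{k-1}$ for *go*, hence $\lambda^kv_k$ overall. At $u_k$, it is $\lambda^{k+1}v_k$ for *feed* and $\lambda^{k+1}(v_{k-1}+\delta)$ for *skip*.

Let $\omega\rho_k$ be the probability that the episode visits $x_k$. This state can be entered from $u_k$, the corridor, $x_{k+1}$ or $x'_{k+1}$, so

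$$\varepsilon\ \le\ \rho_k-\theta f_k\ \le\ 2\varepsilon+\rho_{k+1}q_{k+1}+(1-f_{k+1}).\tag{4}$$

The terms with index $k+1$ are absent when $k=K$. Finally, let

$$E_k(n)=\frac{2\,\mathrm{err}(n)}{\omega(1-\gamma)\lambda^{k+1}},$$

which increases with both $k$ and $n$.

**Lemma 4.** With probability at least $3/4$, for every class, level $k$ and episode $n$,

$$\sum_{i\le n}f_k\big((1-q_k)d_k+\delta\big)\le E_k(n),\tag{5}$$

$$-\sum_{i\le n}(1-f_k)\big((1-q_k)d_k+\delta\big)\le E_k(n),\tag{6}$$

$$-\sum_{i\le n}\rho_kq_kd_k\le E_k(n),\tag{7}$$

$$-q_{k,n+1}\sum_{i\le n}\rho_kd_k\le E_k(n).\tag{8}$$

The proof is in Appendix B. The next two lemmas are deterministic consequences of this event.

### 5.2 Downward Traffic

**Lemma 5.** If $v_{k-1}\le b_{k-1}+\delta$ in all episodes $i\le n$, then both $\sum_{i\le n}\rho_kq_k$ and $\sum_{i\le n}(1-f_k)$ are at most $E_k(n)/(\delta\varepsilon)$.

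**Proof.** The hypothesis gives $d_k\le-3\delta$. By (7), $3\delta\sum\rho_kq_k\le E_k(n)$, which proves the first bound. Since $\rho_k\ge\varepsilon$, it also gives $3\delta\sum q_k\le E_k(n)/\varepsilon$. Next, $-(1-q_k)d_k-\delta\ge2\delta-3\delta q_k$. So (6) gives $2\delta\sum(1-f_k)\le E_k(n)+E_k(n)/\varepsilon$, which proves the second bound. ∎

### 5.3 Starved Bandits

Let $n_0=\lceil W\xi^{-1/\alpha}\rceil$ and $n_k=\kappa^kn_0$, so that $\delta n_{k-1}=20\varepsilon n_k$. Since $\kappa^\alpha\ge1/\gamma$, condition (3) gives $\mathrm{err}(n_k)\le2\xi\gamma^kn_k$ for $k\le K$. With (2) and the definition of $\xi$, this yields

$$E_{k+1}(n_k)\le\delta\varepsilon^2n_k\qquad(1\le k\le K).\tag{9}$$

**Lemma 6.** For $0\le k\le K$, we have $v_k\le b_k+\delta$ in all episodes $i\le n_k$.

**Proof.** Before episode $n_0$, the leaves receive at most $n_0-1\le W\xi^{-1/\alpha}$ updates in total. Hence $v_0\le\frac12+c_TW\xi^{-1/\alpha}/M\le b_0+\delta$ for $i\le n_0$.

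Suppose the claim holds for $k-1$. For $i\le n_{k-1}$ we have $d_k<0$, and so $v_k\le b_k$. It remains to show that $q_k\le\varepsilon$ for $n_{k-1}<i\le n_k$, because then $v_k\le b_k+\varepsilon\le b_k+\delta$.

We use a second induction. Let $n_{k-1}\le n<n_k$, and suppose $q_k\le\varepsilon$ for $n_{k-1}<i\le n$.

*Visits from the router.* Lemma 5 and (9) give $\sum_{i\le n_{k-1}}(1-f_k)\le\varepsilon n_k$. Hence $\delta\sum_{i\le n}f_k\ge\delta n_{k-1}-\varepsilon n_k=19\varepsilon n_k$. Also $\sum_{i\le n}f_kq_kd_k\le\varepsilon n_k$, since its terms are nonpositive up to $n_{k-1}$ and at most $\varepsilon$ afterwards. The router's regret bound (5) now gives

$$\sum_{i\le n}f_kd_k\ \le\ E_k(n)-\delta\sum_{i\le n}f_k+\sum_{i\le n}f_kq_kd_k\ \le\ -17\varepsilon n_k.$$

*Other visits.* We know that $v_k\le b_k+\delta$ for $i\le n$. So Lemma 5 applies to level $k+1$, if that level exists. By (4) and (9),

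$$\sum_{i\le n}(\rho_k-\theta f_k)\le4\varepsilon n_k.$$

Since $\theta\ge\frac12$ and $d_k\le1$, the two displays give $\sum_{i\le n}\rho_kd_k\le-4\varepsilon n_k$. Then (8) and (9) give $q_{k,n+1}\le\delta\varepsilon/4\le\varepsilon$. ∎

### 5.4 Main Theorem

**Theorem 7.** Fix $\alpha\in(0,\frac12]$ and $B\ge1$. There is a constant $C_0$ such that the following holds for all sufficiently large $T$ and all $\gamma\in[1/\ln T,\,1-1/\ln T]$, with $\chi=\ln(1/\gamma)/(4\ln\ln T)$.

The two-action MDP $\mathcal M_{T,\gamma}$ satisfies Assumptions 1 and 2 with $S,H,\tau,1/\beta\le(\ln T)^{C_0}$. Take any $(\alpha,W,\zeta_0)$-mean-based algorithm that is slowly changing with rate $c_T\le(\ln T)^B/W$ and has $\zeta_0\le T^{-\chi}(\ln T)^{-C_0}$. Whether it is used as Local or as Base,

$$\mathbb E\,\mathrm{Regret}(T)\ \ge\ \frac{T^{1-\chi}}{(\ln T)^{C_0}}.$$

**Proof.** For large $C_0$, Lemma 3 gives the parameter bounds, and (2) shows that (3) holds.

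1. *Number of episodes.* Let $N=\lfloor T/(32L)\rfloor$. By Lemma 3 and Markov's inequality, with probability at least $3/4$ the first $N$ episodes start by time $T/2$.

2. *The top switch does not learn.* We have $n_K\ge T$ and $b_K+\delta\le3/4$. By Lemmas 4 and 6, each of the first $N$ episodes has probability at least $1/2$ of starting by time $T/2$ with $v_K\le3/4$. This event is determined when the episode starts.

3. *Cost of such an episode.* It exits the corridor at $x_K$ with probability $\omega\varepsilon$. We have $V^*(x_K)\ge\lambda^K$ and $V^*(z_L)\le\gamma^{H+1}/(1-\gamma)\le T^{-1/2}$. Telescoping the Bellman equation from $x_K$ to the end of the episode shows that the expected discounted sum of gaps is at least
$$V^*(x_K)-\lambda^Kv_K-V^*(z_L)\ \ge\ \lambda^K/4-T^{-1/2}\ \ge\ \gamma^K/16.$$
The undiscounted sum is no smaller.

By (1), the expected regret is at least $N\omega\varepsilon\gamma^K/32$. By (2), this is at least $T^{1-\chi}/\mathrm{polylog}(T)$. ∎

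## 6 Case Study: EXP3

Let $0<\eta\le\zeta/A$, $\zeta\le1$ and $0\le\sigma<1$. The algorithm $\mathrm{EXP3}(\eta,\zeta,\sigma)$ keeps a probability vector $w$, initially uniform, and plays $p=(1-\zeta)w+\zeta/A$. When feedback $y$ arrives for an action $a$ that was drawn with probability $p(a)$, it does two things.

1. It multiplies $w(a)$ by $\exp(\eta y/p(a))$ and renormalizes.
2. It replaces $w$ by $(1-\sigma)w+\sigma/A$.

The case $\sigma=0$ is EXP3, and KRY take $\eta=\zeta/A$. Step 2 is the fixed-share step, which EXP3.S uses in a slightly different normalization.

### 6.1 EXP3 as Base or Local

**Lemma 8.** With two arms, $\mathrm{EXP3}(\eta,\zeta,0)$ is slowly changing with rate $4\eta$. It is $(\frac12,W,2\zeta)$-mean-based with $W=81\ln(8T^2)/\eta$.

The proof is in Appendix C.

**Corollary 9.** Build $\mathcal M_{T,\gamma}$ with $\alpha=\frac12$ and $B=2$. For every $0<\eta\le\zeta/2\le1/2$, using $\mathrm{EXP3}(\eta,\zeta,0)$ as Local or as Base gives expected regret at least $T^{1-\chi}/\mathrm{polylog}(T)$.

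**Proof.** If $2\zeta\le T^{-\chi}(\ln T)^{-C_0}$, apply Lemma 8 and Theorem 7. Otherwise exploration alone is too costly. Each episode reaches a leaf with probability at least $\omega\varepsilon/2$, and there plays *bad*, whose gap is $1$, with probability at least $\zeta/2$. By (1) and step 1 above, the expected regret is $\Omega(N\omega\varepsilon\zeta)$. ∎

For fixed $\gamma$ we have $\chi\to0$. So no bound of the form $\mathrm{poly}(S,A,H,\tau,1/\beta,\log T)\,T^{1-c}$ with $c>0$ holds for EXP3. For $\gamma=1-1/\ln T$ we have $T^{-\chi}=\Omega(1)$, and the regret is $\tilde\Omega(T)$.

The example points to a specific step in Section 5.3.2 of KRY. To bound unobserved regret by observed regret, their proof replaces the expected time between visits by its upper bound $1/\beta$. That time multiplies a term that can have either sign. At our switches, the term is negative while visits are frequent and positive once they are rare.

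### 6.2 EXP3 with Fixed Share

Now take any MDP satisfying Assumptions 1 and 2. Use $\mathrm{EXP3}(\eta,\zeta,\sigma)$ as Local, with

$$\eta=T^{-1/2},\qquad\zeta=10AH\eta,\qquad\sigma=1/T.\tag{10}$$

We assume $\zeta\le\frac12$, since otherwise every algorithm has regret at most $20AH\sqrt T/(1-\gamma)$.

In this subsection and in Appendices D–F, rewards are multiplied by $1-\gamma$, so that values lie in $[0,1]$. The symbols $\lesssim$ and $O_*(\cdot)$ hide a universal polynomial in $S,A,\tau,1/\beta,1/(1-\gamma),\ln T$, and nothing else. In particular, $H\lesssim1$.

Define the advantage, the suboptimality and the *speed* of a policy by

$$D^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),\qquad G(\pi)=\sum_s\big(V^*(s)-V^\pi(s)\big),\qquad\mathrm{sp}(\pi)=\sum_{s,a}\pi(a|s)|D^\pi(s,a)|.$$

For a function $F$ of the policy, write $\overline F=\frac1T\sum_{t\le T}\mathbb EF(\pi_t)$. Let $\mathcal LF$ be the derivative of $F$ along the vector field

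$$\dot\pi(a|s)=\mu^\pi(s)\,\pi(a|s)\,D^\pi(s,a).$$

The first lemma says that the time-averaged law of the policy is nearly invariant under this field.

**Lemma 10.** If $F$ is twice continuously differentiable on the set of policies, and $F$ and its first two derivatives are bounded by $\Lambda$, then $|\overline{\mathcal LF}|\lesssim\Lambda\eta$.

In $\mathcal M_{T,\gamma}$, EXP3 stays almost motionless at a suboptimal policy. The second lemma rules this out, and it is the only place where $\sigma>0$ is needed.

**Lemma 11.** $\overline G\lesssim\overline{\mathrm{sp}}+\eta$.

The third lemma is a reverse inequality whose coefficient can be made as small as we like.

**Lemma 12.** For every $C\ge1$, $\ \overline{\mathrm{sp}}\lesssim\overline G/\sqrt C+C^{5/2}\eta$.

The proofs are in Appendices D, E and F.

**Theorem 13.** Under Assumptions 1 and 2, using $\mathrm{EXP3}(\eta,\zeta,\sigma)$ with the parameters (10) as Local gives

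$$\mathbb E\,\mathrm{Regret}(T)\le\mathrm{poly}\big(S,A,\tau,\tfrac1\beta,\tfrac1{1-\gamma},\ln T\big)\sqrt T.$$

**Proof.** Lemmas 11 and 12 give $\overline G\le P_0(\overline G/\sqrt C+C^{5/2}\eta)$ for a polynomial $P_0\ge1$ that does not depend on $C$. Taking $C=4P_0^2$ gives $\overline G\le64P_0^6\eta$. In the original units, the expected regret is at most $T\overline G/(1-\gamma)$. ∎

The exponent $\frac12$ is optimal already for one state (Auer et al., 2002). Corollary 9 covers the same $\eta$ and $\zeta$. So on $\mathcal M_{T,\gamma}$ with $\gamma$ fixed, changing only $\sigma$ from $0$ to $1/T$ takes the regret from $T^{1-o(1)}$ to $\tilde O(\sqrt T)$.

## 7 Conclusion

Ergodicity guarantees that every learner is updated often. It does not keep the update frequencies stable, and a learner that remembers all of its evidence can be delayed almost until the horizon. Slow change does not prevent this, but a small amount of forgetting does.

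Our results have limitations. The hard instance grows polylogarithmically with $T$, so it rules out polynomial coefficients but does not determine the rate of EXP3 on one fixed MDP as $T\to\infty$. The polynomial in Theorem 13 has high degree, and we have not tried to reduce it. That theorem also concerns one algorithm, used as Local. Finding a general condition on bandit algorithms that implies it remains open.

## Appendix A. Proof of Lemma 3

*Part 1.* The height drops by one at each step of an episode, so an episode lasts at most $K+3$ steps. Reaching the gate from $z_L$ requires $L-K-2$ consecutive steps without a restart. Each attempt takes at most that many steps and succeeds with probability at least $\theta^L\ge\frac14$. Both expectations are therefore at most $K+3+4(L-K-2)\le4L$.

*Part 2.* Every row of $P^\pi$ contains the same restart component of mass $1/L$. So $P^\pi$ contracts differences of distributions by a factor of at most $\theta\le e^{-1/L}$.

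Under any policy, consider a cycle from one visit to the gate to the next. It visits each corridor state with probability at least $\frac14$, each router, switch and bypass with probability at least $\omega\varepsilon$, and each leaf with probability at least $\omega\varepsilon\theta/M$ (through $x'_1$). A stationary probability equals the expected number of visits per cycle divided by the expected cycle length. This gives the stated $\beta$.

*Part 3.* Since heights decrease, no state repeats within an episode. A decision off the corridor is followed by at most $K+1\le H$ further steps of its episode. These are followed by at least $L-K-2\ge H+1$ rewardless steps before the next episode. This proves the claims about feedback.

In an episode starting at time $t_0$, a state of height $j$ can be visited only at time $t_0+K+2-j$. Under Base, different classes therefore use different copies at each state. ∎

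## Appendix B. Proof of Lemma 4

By Lemma 3, the router and the switch of a given class and level each face an undelayed bandit environment as in Section 3.4. The mean feedback of *skip* minus that of *feed* is $(1-\gamma)\lambda^{k+1}((1-q_k)d_k+\delta)$. The mean feedback of *go* minus that of *stop* is $(1-\gamma)\lambda^kd_k$.

We use four guarantees from Definition 2: the router's regret against *skip*, its regret against *feed*, the switch's regret against *stop*, and the switch's leader inequality for *stop*. Together they fail with probability at most $2/T$. A learner has at most $n$ rounds in $n$ episodes, so each right-hand side is at most $\mathrm{err}(n)$.

Each left-hand side has the form $\sum_{i\le n}I_iX_i$, multiplied by $q_{k,n+1}\in[0,1]$ in the last case. Here $I_i$ indicates a visit to the state, and $X_i\in[-1,1]$ is determined at the start of episode $i$. Let $\bar I_i$ be the conditional mean of $I_i$, which is $\omega$ for the router and $\omega\rho_k$ for the switch. Put $X_i=0$ for episodes that do not start by time $T/2$.

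Each martingale increment $(I_i-\bar I_i)X_i$ lies in a predictable interval of length at most one. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-2/T$,

$$\Big|\sum_{i\le n}(I_i-\bar I_i)X_i\Big|\le\min\{n,\sqrt{n\ln T}\}\le\mathrm{err}(n)\qquad\text{for all }n\le T.$$

The last step uses $W\ge\ln T$ and $\alpha\le\frac12$. Replacing $I_i$ by $\bar I_i$ and dividing out the constant factors gives (5)–(8). The total failure probability over all levels and classes is at most $10K(H+1)/T\le\frac14$. ∎

## Appendix C. Proof of Lemma 8 (EXP3 is Mean-Based)

Let $a_j$ and $y_j$ be the arm and feedback in round $j$. Let $\hat y_j(a)=y_j\mathbf 1\{a_j=a\}/p_j(a)\in[0,1/\eta]$. We use throughout that $(1-\zeta)w_j\le p_j$.

The probability of the chosen arm rises by at most $p_j(a_j)(e^{\eta\hat y_j(a_j)}-1)\le2\eta$. This gives the rate $4\eta$.

Freedman's inequality (1975) implies the following. If a martingale started at zero has increments bounded by $b$ and total conditional variance at most $v$, then its absolute value exceeds $\sqrt{2v\ell}+b\ell$ with probability at most $2e^{-\ell}$.

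Take $b=1/\eta$, $v=n/\eta$, $\ell=\ln(8T^2)$ and $U=\ell/\eta$. With probability at least $1-1/T$, for all $n\le T$ and both arms,

$$|\hat y_{1:n}(a)-m_{1:n}(a)|\le\Delta_n,\qquad\Big|\sum_{j\le n}\big(y_j-\langle p_j,m_j\rangle\big)\Big|\le\Delta_n,\qquad\text{where }\Delta_n=\sqrt{2nU}+U.$$

*Regret.* Telescoping the logarithms of the normalizers, and using $e^x\le1+x+x^2$ on $[0,1]$, gives

$$\eta\hat y_{1:n}(a)-\ln2\le\sum_{j\le n}\big(\eta\langle w_j,\hat y_j\rangle+\eta^2\langle w_j,\hat y_j^2\rangle\big).$$

Multiplying by $(1-\zeta)/\eta$ gives $(1-\zeta)\hat y_{1:n}(a)\le U+\sum_{j\le n}y_j+\eta\sum_{a'}\hat y_{1:n}(a')$. The last term is at most $2\eta(n+\Delta_n)\le\zeta n+\Delta_n$. So the first quantity in Definition 2 is at most $U+3\Delta_n+2\zeta n$.

*Leader.* The vector $w_{n+1}$ maximizes $\langle w,\hat y_{1:n}\rangle+\mathrm{Entropy}(w)/\eta$. Hence $\langle w_{n+1},\hat y_{1:n}\rangle\ge\hat y_{1:n}(a)-U$. So the second quantity is at most $U+2\Delta_n+\zeta n$.

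For $n\ge U$, both bounds are at most $9\sqrt{nU}+2\zeta n=\sqrt{Wn}+2\zeta n$. For $n<U$, both quantities are at most $n\le\sqrt{Wn}$. ∎

## Appendix D. Proof of Lemma 10 (Averaging)

Run the algorithm for $H$ extra steps, so that $Y_t$ is defined for all $t\le T$. Let $w_t(\cdot|s)$ be the weights at step $t$. Let $\mathbb E_t$ condition on the history up to and including $s_t$, and let $\|\cdot\|$ be the entrywise $\ell_1$ norm.

*Smoothness.* For a reward function bounded by $b$, the value function $(I-\gamma P^\pi)^{-1}r^\pi$ and its first two derivatives in $\pi$ are $O_*(b)$. Along a line of policies, $\mu'(I-P^\pi)=\mu P'$ and $\mu''(I-P^\pi)=2\mu'P'$. By Assumption 2, the inverse of $I-P^\pi$ on zero-sum row vectors has norm at most $1/(1-e^{-1/\tau})\le2\tau$. So the first two derivatives of $\mu^\pi$ are $O_*(1)$.

*One update.* Put $p=\pi_t(a_t|s_t)\ge10H\eta$, $w=w_{t+H}(\cdot|s_t)$, and $h_t=w(a_t)(e^{\eta Y_t/p}-1)$. Step 1 of the update replaces $w$ by

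$$w+\frac{h_t}{1+h_t}(\mathbf e_{a_t}-w),$$

and step 2 moves it by at most $2\sigma=2\eta^2$. We claim that

$$\|\pi_{j+1}-\pi_j\|\le10\eta\ \text{ for all }j,\qquad h_t\le8\eta\ \text{ for all }t.\tag{11}$$

No update occurs for $j\le H$. If the first bound holds for all $j<t+H$, then $\pi_{t+H}(a_t|s_t)\le p+10H\eta\le2p$. Hence $(1-\zeta)h_t\le2p\cdot2\eta/p=4\eta$. This gives $h_t\le8\eta$ and the first bound for $j=t+H$.

By (11) and $\zeta\lesssim\eta$, we have $w=\pi_t(\cdot|s_t)+O_*(\eta)$. Therefore $h_t=\eta Y_t+O_*(\eta^2/p)$, and row $s_t$ of the policy changes by

$$\eta Y_t\big(\mathbf e_{a_t}-\pi_t(\cdot|s_t)\big)+O_*(\eta^2/p).$$

Note that $\mathbb E_t[1/p]=A$.

Given the history and $a_t$, couple the next $H$ steps with a trajectory that follows the frozen policy $\pi_t$. By (11), the two differ with probability at most $10H^2\eta$. Truncating the return costs at most $\gamma^{H+1}\le\eta$. So $\mathbb E_t[Y_t\mid a_t]=Q^{\pi_t}(s_t,a_t)+O_*(\eta)$. Consequently, for every action $a$,

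$$\mathbb E_t\big[\eta Y_t\mathbf 1\{a_t=a\}/p-h_t\big]=\eta D^{\pi_t}(s_t,a)+O_*(\eta^2),\tag{12}$$

$$\mathbb E_t[\pi_{t+H+1}-\pi_{t+H}]=\eta\Psi(\pi_t,s_t)+O_*(\eta^2).$$

Here $\Psi(\pi,s)$ has entries $\pi(a|s)D^\pi(s,a)$ in row $s$ and zeros elsewhere. For $F$ as in the lemma, Taylor's theorem and (11) now give

$$\mathbb E_t[F(\pi_{t+H+1})-F(\pi_{t+H})]=\eta\,\nabla F(\pi_t)\cdot\Psi(\pi_t,s_t)+O_*(\Lambda\eta^2).\tag{13}$$

*Mixing.* Let $m=\lceil\tau\ln T\rceil$ and $t>m$. Condition on the history up to $s_{t-m}$, and couple with the frozen policy $\pi_{t-m}$. By (11) and Assumption 2, the conditional law of $s_t$ is within $O(m^2\eta+1/T)$ of $\mu^{\pi_{t-m}}$. Also $\|\pi_t-\pi_{t-m}\|\lesssim\eta$. So for any $\varphi(\pi,s)$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz in $\pi$,

$$\frac1T\sum_{t\le T}\mathbb E\,\varphi(\pi_t,s_t)=\overline{\textstyle\sum_s\mu^\pi(s)\varphi(\pi,s)}+O_*(\Lambda\eta).\tag{14}$$

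The first $m$ steps are absorbed in the error term.

Sum (13) over $t\le T$, take expectations, and apply (14) to $\varphi=\nabla F\cdot\Psi$. The left side telescopes and has absolute value at most $2\Lambda$. Since $\eta^2T=1$, we obtain $\eta T\,|\overline{\mathcal LF}|\lesssim\Lambda$, which is the claim. ∎

## Appendix E. Proof of Lemma 11

Fix a state $s$ and let $a^*=\pi^*(s)$. Put

$$\ell_t=-\ln w_t(a^*|s),\qquad\phi_t=1/\mu^{\pi_t}(s).$$

Fixed share guarantees $0\le\ell_t\le\ln(AT)$. Write $\Delta\ell_t=\ell_{t+H+1}-\ell_{t+H}$, and define $\Delta\phi_t$ in the same way. The update rule gives

$$\Delta\ell_t\le\mathbf 1\{s_t=s\}\Big(h_t-\frac{\eta Y_t\mathbf 1\{a_t=a^*\}}{\pi_t(a_t|s_t)}+2\sigma\Big).\tag{15}$$

By (11), every increase of $\ell$ is at most $10\eta$. Since $\ell$ is bounded, its total variation is at most $20\eta T+\ln(AT)\lesssim\eta T$.

The sum $\sum_{t\le T}(\phi_{t+H}\Delta\ell_t+\ell_{t+H+1}\Delta\phi_t)$ telescopes to a difference of two values of $\ell\phi$, so it is $O_*(1)$. Replace $\phi_{t+H}$ by $\phi_t$ and $\ell_{t+H+1}$ by $\ell_t$. This changes term $t$ by $O_*\big(\eta\sum_{j=t}^{t+H}|\ell_{j+1}-\ell_j|\big)$, and so changes the sum by $O_*(\eta^2T)=O_*(1)$. Hence

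$$-\sum_{t\le T}\mathbb E[\phi_t\Delta\ell_t]\le\sum_{t\le T}\mathbb E[\ell_t\Delta\phi_t]+O_*(1).$$

By (12) and (15),

$$-\mathbb E_t[\phi_t\Delta\ell_t]\ge\eta\,\frac{\mathbf 1\{s_t=s\}}{\mu^{\pi_t}(s)}D^{\pi_t}(s,a^*)-O_*(\eta^2).$$

Apply (13) to $F(\pi)=1/\mu^\pi(s)$. Since $\|\Psi(\pi,s_t)\|\le\mathrm{sp}(\pi)$ and $\ell_t\lesssim1$, this gives $|\mathbb E_t[\ell_t\Delta\phi_t]|\lesssim\eta\,\mathrm{sp}(\pi_t)+\eta^2$. Dividing by $\eta T$ and using (14), we get the one-sided bound

$$\overline{D^\pi(s,\pi^*(s))}\le O_*(\overline{\mathrm{sp}}+\eta).$$

The performance difference lemma (Kakade and Langford, 2002) states that

$$V^*-V^\pi=(I-\gamma P^{\pi^*})^{-1}\big(D^\pi(s,\pi^*(s))\big)_s.$$

The matrix is nonnegative, does not depend on $\pi$, and has row sums $1/(1-\gamma)$. Averaging over time and summing over states proves the lemma. ∎

## Appendix F. Proof of Lemma 12

For a cost function $c(s,a)\ge0$, let $J_c(s)$ be the expected discounted cost of $\pi$ from $s$. Define

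$$G_c=\sum_sJ_c(s),\qquad D_c(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)J_c(s')-J_c(s).$$

These are linear in $c$, and they satisfy

$$|D_c-c|\le G_c,\qquad\sum_{s,a}\pi(a|s)c(s,a)\le G_c\le\frac S{1-\gamma}\sum_{s,a}\pi(a|s)c(s,a).\tag{16}$$

For the gaps $g$, telescoping gives $J_g=V^*-V^\pi$. Hence $G_g=G$ and $D_g=-D^\pi$.

**Step 1: rarely played actions contribute little.** Let

$$\Gamma(\pi)=\sum_{s,a}\pi(a|s)\,g(s,a)\,\mathbf 1\{\pi(a|s)\le1/C\}.$$

Fix $(s,a)$, write $p=\pi(a|s)$, and take $F=\ln(1+Cp)/C$. By (16), $D^\pi(s,a)\le G-g(s,a)$, so

$$\mathcal LF=\frac{\mu^\pi(s)\,p}{1+Cp}D^\pi(s,a)\le\frac GC-\frac\beta2\,p\,g(s,a)\,\mathbf 1\{p\le1/C\}.$$

Apply Lemma 10 with $\Lambda=C$ and sum over $(s,a)$. This gives

$$\overline\Gamma\lesssim\overline G/C+C\eta.\tag{17}$$

**Step 2: a potential for each scale.** Fix $\nu>0$. Split $g=g_1+g_2$ with $g_1=\min\{g,C\nu\}$, and write $G_i,D_i$ for $G_{g_i},D_{g_i}$.

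Suppose $G_1\le\nu$. If $g_2(s,a)>0$, then $g_1(s,a)=C\nu$, and (16) forces $\pi(a|s)\le1/C$. Using (16) again,

$$G_1\le\nu\quad\Longrightarrow\quad G_2\lesssim\Gamma.\tag{18}$$

Let $n^\pi(s)\in[1,S/(1-\gamma)]$ be the sum of column $s$ of $(I-\gamma P^\pi)^{-1}$. Differentiating the Bellman equation for $J_{g_1}$ gives

$$\mathcal LG_1=-\sum_sn^\pi(s)\mu^\pi(s)\sum_a\pi(a|s)\,D_1(s,a)\big(D_1(s,a)+D_2(s,a)\big).$$

Since $g_1g_2\ge0$, (16) gives $D_1D_2\ge-G_1g_2-G_2g_1-G_1G_2$. Thus $\sum_a\pi(a|s)D_1D_2\ge-3G_1G_2$ in each state, and

$$\mathcal LG_1\le-\beta\sum_{s,a}\pi(a|s)D_1(s,a)^2+O_*(G_1G_2).\tag{19}$$

Now take $F=-(1-G_1/\nu)_+^3$. The cost $g_1/\nu$ is bounded by $C$. So $F$ and its first two derivatives are $O_*(C^2)$, *uniformly in $\nu$*. This uniformity is the purpose of truncating the gaps. Define

$$Z_\nu=\frac{\mathbf 1\{G_1\le\nu/2\}}\nu\sum_{s,a}\pi(a|s)D_1(s,a)^2.$$

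We have $\mathcal LF=\frac3\nu(1-G_1/\nu)_+^2\,\mathcal LG_1$. By (18) and (19), $\mathcal LF\le-\frac{3\beta}4Z_\nu+O_*(\Gamma)$ at every policy. Lemma 10 then gives

$$\overline{Z_\nu}\lesssim\overline\Gamma+C^2\eta.\tag{20}$$

**Step 3: combining the scales.** Let $\mathcal N$ be the set of powers of two in $[2\eta,8S]$, so that $|\mathcal N|\lesssim1$. For any policy, choose $\nu\in\mathcal N$ with $2(G+\eta)\le\nu<4(G+\eta)$. Then $G_1\le G\le\nu/2$.

We have $|D^\pi|\le|D_1|+|D_2|$ and $|D_1|\le\nu/\sqrt C+\sqrt C\,D_1^2/\nu$. By (16) and (18), $\sum_{s,a}\pi(a|s)|D_2(s,a)|\lesssim G_2\lesssim\Gamma$. So every policy satisfies

$$\mathrm{sp}\lesssim\frac{G+\eta}{\sqrt C}+\sqrt C\sum_{\nu\in\mathcal N}Z_\nu+\Gamma.$$

Averaging over time and applying (20) and (17),

$$\overline{\mathrm{sp}}\ \lesssim\ \frac{\overline G+\eta}{\sqrt C}+\sqrt C\Big(\frac{\overline G}C+C^2\eta\Big)\ \lesssim\ \frac{\overline G}{\sqrt C}+C^{5/2}\eta.\qquad∎$$
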